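# An Interpolation Threshold for Robust Regression with the L₂ Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what L₂E regression estimates when its precision is unconstrained and the number of predictors $p$ approaches $n/\sqrt8$, beyond which the criterion is unbounded. Let $m=n/\sqrt8-p$ satisfy $\sqrt n\ll m\ll n$. For Gaussian predictors and iid errors with second moment $\sigma^2$, the global minimizer has squared error asymptotic to $\sigma^2p/m$. This is the error of least squares on a random 35.4 percent of the data. The estimated precision is asymptotic to $e^{\lambda-1}/(\sigma\sqrt\lambda)$, where $\lambda=(0.6496\ldots)\,n/m$. We also find the sharp exponential size at which outliers begin to be rejected. The results extend to penalized criteria and to density power divergences.

## 1 Introduction

Robust regression requires a scale against which residuals are judged. The L₂E method (Scott, 2001) estimates this scale together with the coefficients, and Chi and Chi (2022) build a framework for structured regression around this feature. They bound the precision by a constant $\tau_{\max}$ for their convergence proof, but report no practical difficulty with $\tau_{\max}=\infty$. Liu et al. (2023) remove the bound altogether.

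The unconstrained criterion, however, has no minimizer once more than $n/\sqrt8$ observations can be interpolated. We ask what the estimator does just below this threshold, where it still exists and there are nearly three observations per predictor. We make four contributions.

1) We obtain the estimated precision and the coefficient error with exact constants (Propositions 2 and 4).

2) We show that the fit flags outliers and clean observations at the same rate until the outliers are exponentially large, and we find the critical exponent (Proposition 5).

3) We extend the results to penalized criteria and density power divergences (Sections 4.3 and 4.4).

4) We show that any fixed finite $\tau_{\max}$ keeps the error bounded up to the threshold, whatever the size of the outliers (Proposition 3).

Section 2 sets up the problem. Section 3 gives the general result, Section 4 applies it to examples, and Section 5 discusses its scope. All proofs are in the supplement at the end of the paper.

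### 1.1 Related Work

The L₂E is the case $\alpha=1$ of the density power divergence estimator of Basu et al. (1998). The constant $\alpha(1+\alpha)^{-3/2}$, which equals $1/\sqrt8$ at $\alpha=1$, already appears in their breakdown calculation for the normal model. Maronna and Yohai (2010) observe that robust residual scales are too small when $p/n$ is large, and they propose corrections. Two further lines of work are close to ours.

#### 1.1.1 Robust regression with many predictors

El Karoui et al. (2013) and Donoho and Montanari (2016) characterize convex M-estimators when $p/n$ converges. Montanari and Saeed (2026) obtain sharp asymptotics for nonconvex losses, including Tukey's, when the loss is fixed and $n/p$ is sufficiently large. Montanari and Zhou (2022) bound the limiting distributions of projections of Gaussian data, including the mass they can place at a point.

The key difference in our setting is that the data choose the width of the loss, and this width vanishes. The coefficient error diverges, and the solution is determined by a competition among exponentially many subsets of observations.

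#### 1.1.2 Extreme submatrices and random constraints

Shmalo (2026) finds the exponential rate of the smallest singular value over all square row submatrices of a Gaussian matrix. Yang et al. (2026) and Wen et al. (2026) treat more general entries, and the latter allow surplus rows. There, as here, the union bound gives the correct answer. An exponential rate, however, does not locate the regression coefficients. We need the best residual norm within a factor $1+o(1)$, for a prescribed error vector, and we must handle soft weights and a subset size that the criterion selects.

Our proof borrows an idea from the analysis of the symmetric perceptron by Perkins and Xu (2021). They add constraints one at a time, and use a lower bound on the current partition function to control overlaps and hence the next increment.

## 2 Regression with an unconstrained precision

Let $r=y-X\beta$ and $w_i=\exp(-\tau^2r_i^2/2)$. The L₂E minimizes

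$$h(\beta,\tau)=\frac{\tau}{2\sqrt\pi}-\frac{\tau}{n}\sqrt{\frac2\pi}\sum_{i=1}^n w_i$$

over $\beta\in\mathbb R^p$ and $\tau>0$. For fixed $c\in(0,1)$ and $\alpha>0$, we study the more general problem of maximizing

$$G(\beta,\tau)=\tau^\alpha\Big(\sum_{i=1}^n w_i-cn\Big).$$

The L₂E corresponds to $c=1/\sqrt8$ and $\alpha=1$, for which $h=-\sqrt{2/\pi}\,G/n$. A subscript $J$ restricts a vector or matrix to the rows in $J$.

**Proposition 1.** *If $\operatorname{rank}(X)>cn$, then $G(\beta,\tau)\to\infty$ as $\tau\to\infty$ for some $\beta$. If $[X_J,\,y_J]$ has rank $p+1$ whenever $|J|=\lceil cn\rceil$, then $\sup G>0$ and $\{G\ge g\}$ is compact for every $g>0$, so a maximizer exists.*

### 2.1 Model formulation

We assume that $y=X\beta_0+\varepsilon$, where the rows of $X$ are iid $N(0,\Sigma)$, $\Sigma$ is positive definite, and $\varepsilon$ is independent of $X$. We write $\|b\|_\Sigma^2=b^\top\Sigma b$. Except in Section 3.3, we let $n\to\infty$ with

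$$m=cn-p,\qquad m/\sqrt n\to\infty,\qquad m/n\to0. \tag{1}$$

The symbol $\sim$ means that a ratio tends to one in probability, and $H(x)=-x\log x-(1-x)\log(1-x)$. Following Chi and Chi (2022), we flag an observation when its absolute residual exceeds $3/\hat\tau$. The unflagged observations form the *retained set* $\hat J$.

## 3 The estimator near the threshold

### 3.1 A general limit result

We condition on $\varepsilon$. The fit will behave like least squares on a random subset of some pool $N\subseteq\{1,\dots,n\}$. In our examples, the pool is either the whole sample or its clean part. Let $n_1=|N|$, suppose that $n_1/n$ has a limit in $(c,1]$, and set

$$\sigma^2=\frac{\|\varepsilon_N\|^2}{n_1}>0,\qquad \lambda=\frac{n_1H(cn/n_1)}{m},\qquad s=\Big\lfloor \frac m{\sqrt\lambda}\Big\rfloor .$$

We also fix a set $A$ of marked observations, such as the outliers. Neither $N$ nor $A$ may depend on $X$. A set $J$ of size $j$ is *$\eta$-balanced* if

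$$\Big|\frac{\|\varepsilon_J\|^2}{j\sigma^2}-1\Big|\le\eta\qquad\text{and}\qquad\Big||J\cap A|-\frac{cn}{n_1}|A\cap N|\Big|\le\eta n .$$

Let $\mathcal J$ contain all $J\subseteq\{1,\dots,n\}$ whose size $j$ satisfies $|j-cn|\le s$, and define

$$W(J)=\binom{n_1}{j}^{-1}\Big(\frac{\sigma\sqrt j}{\|\varepsilon_J\|}\Big)^{j-p}.$$

We call $N$ *dominant* if the following hold for large $n$.

- **(D1)** The empirical distributions of $\varepsilon_i^2/\sigma^2$, $i\in N$, are uniformly integrable.
- **(D2)** For some $\gamma>0$, every $J\in\mathcal J$ has $\|\varepsilon_J\|\ge\sigma\sqrt n\,e^{-(1-\gamma)\lambda}$.
- **(D3)** We have $\sum_{J\in\mathcal J}W(J)\le e^{o(m)}$. For each $\eta>0$, the sets that are not $\eta$-balanced contribute at most $e^{-\gamma m}$ to this sum, for some $\gamma=\gamma(\eta)>0$.

These conditions hold for the error models in Section 4.

**Proposition 2.** *Assume (1) and let $N$ be dominant. For large $n$, a maximizer of $G$ exists almost surely. Every estimator with $G(\hat\beta,\hat\tau)\ge(1-o_P(1))\max G$ satisfies*

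$$\hat\tau\sim\frac{e^{\lambda-1/\alpha}}{\sigma\sqrt\lambda},\qquad \|\hat\beta-\beta_0\|_\Sigma^2\sim\frac{\sigma^2p}{m},\qquad \max G\sim\frac{\hat\tau^\alpha m}{\alpha\lambda},$$

$$|\hat J|=cn+o_P(n),\qquad |\hat J\cap A|=\frac{cn}{n_1}|A\cap N|+o_P(n).$$

*Moreover, $\hat\beta$ is within $o_P(\sigma)$, in the norm $\|\cdot\|_\Sigma$, of the least squares fit to a set that differs from $\hat J$ in $o_P(m)$ observations.*

### 3.2 Intuition

The following heuristic explains the constants. A least squares fit to $j$ observations has $k=j-p$ residual degrees of freedom. Its residual norm falls below a small $t$ with probability about $\{et^2/(k\sigma^2)\}^{k/2}$. The best subset of the pool should therefore achieve

$$t_j=\sigma\sqrt{k/e}\,\binom{n_1}{j}^{-1/k}. \tag{2}$$

Such a fit gives $G\approx\tau^\alpha(j-cn-\tau^2t_j^2/2)$. Optimizing over $j$ and $\tau$ yields $j-cn\approx(1/2+1/\alpha)m/\lambda$ and the stated precision. The winning subset is chosen because its errors happen to lie near the span of its predictors. The size of those errors matters little unless it is exponential in $n/m$.

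### 3.3 Practical considerations

Bounded error can be secured by staying away from the threshold or by bounding the precision.

**Proposition 3.** *Let $c=1/\sqrt8$ and $p\ge2$. Suppose that at least half of the errors satisfy $|\varepsilon_i|\le\varepsilon_0$, with the others arbitrary. Suppose also that either*

*(a) $\tau_{\max}=\infty$ and $p\le(c-\gamma_0)n$ for some $\gamma_0>0$, or*

*(b) $\tau_{\max}<\infty$ and $p\le cn$.*

*With probability at least $1-2e^{-n}$, every minimizer of $h$ subject to $\tau\le\tau_{\max}$ has $\|\hat\beta-\beta_0\|_\Sigma\le C$. The constant $C$ depends only on $\varepsilon_0$ and on $\gamma_0$ or $\tau_{\max}$, respectively.*

The upper bound on the precision therefore has a statistical role as well as a computational one.

## 4 Examples of L₂E regression near the threshold

In Sections 4.1 to 4.3, we take $c=1/\sqrt8$ and $\alpha=1$, and we assume (1).

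### 4.1 L₂E multiple linear regression

**Proposition 4.** *Let the errors be iid from a fixed distribution with $\mathbb E\varepsilon_1^2=\sigma_0^2<\infty$ and $\mathbb P(\varepsilon_1=0)<c$. Then the whole sample is almost surely a dominant pool. With $\lambda=nH(c)/m$, the L₂E satisfies*

$$\hat\tau\sim\frac{e^{\lambda-1}}{\sigma_0\sqrt\lambda},\qquad \|\hat\beta-\beta_0\|_\Sigma^2\sim\frac{\sigma_0^2\,p}{n/\sqrt8-p},\qquad |\hat J\cap A|=c|A|+o_P(n).$$

Even with Gaussian errors, the fit flags 64.6 percent of the observations. Since $A$ may depend on the errors, it also flags 64.6 percent of the largest tenth of the errors, and 64.6 percent of the smallest tenth.

### 4.2 L₂E regression with shifted outliers

Let $\varepsilon_i=\xi_i+M\,1\{i\in A\}$, where the $\xi_i$ are iid standard normal, $M=M_n\ge1$, and $A$ is deterministic with $|A|/n\to\delta\in(0,1-c)$. Define

$$\Delta=H(c)-(1-\delta)H\Big(\frac{c}{1-\delta}\Big)\in\big(0,H(c)\big).$$

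**Proposition 5.** *Suppose that $(m/n)\log M\to\mu\in[0,\infty]$.*

*(a) If $\mu<\Delta$, then $\|\hat\beta-\beta_0\|_\Sigma^2\sim(1+\delta M^2)\,p/m$. The retained fractions of outliers and of clean observations both tend to $c$ in probability.*

*(b) If $\mu>\Delta$, then $\|\hat\beta-\beta_0\|_\Sigma^2\sim p/m$. These fractions tend to $0$ and $c/(1-\delta)$, respectively.*

The error thus grows with the outliers as it would for least squares, until their size reaches $\exp\{(\Delta+o(1))n/m\}$. For 30 percent contamination, $\Delta\approx0.164$.

### 4.3 L₂E penalized regression

**Proposition 6.** *Let $N$ be dominant, and let $\phi:\mathbb R^p\to[0,\infty)$ be continuous with*

$$\sup\{\phi(\beta):\|\beta-\beta_0\|_\Sigma^2\le2\sigma^2p/m\}=o\big(e^\lambda\lambda^{-5/2}/\sigma\big).$$

*With probability tending to one, $h+\phi$ has a minimizer. Its minimizers satisfy the conclusions of Proposition 2.*

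For example, take $\Sigma=I$, errors as in Proposition 4, and $m=o(n/\log n)$. If $\|\beta_0\|_1$ and the Lasso tuning parameter grow at most polynomially, the $\ell_1$ penalty changes none of our formulas.

Above the threshold, Proposition 1 shows that no finite penalty $\phi(\beta)$ restores a minimizer when $\tau_{\max}=\infty$. This includes the dimensions $n=100$ and $p=50$ of the sparse simulation in Chi and Chi (2022).

### 4.4 Density power divergence regression

For the normal linear model, the criterion of Basu et al. (1998) is a positive multiple of

$$\tau^\alpha\Big\{\frac{\alpha}{(1+\alpha)^{3/2}}-\frac1n\sum_{i=1}^n e^{-\alpha\tau^2r_i^2/2}\Big\}.$$

Proposition 2 applies with $c=\alpha(1+\alpha)^{-3/2}$ and $\sqrt\alpha\,\tau$ in place of $\tau$. For $\alpha=0.5$, $0.25$ and $0.1$, the thresholds are $p/n\approx0.272$, $0.179$ and $0.087$. Tuning toward maximum likelihood therefore brings on the same behavior with fewer predictors.

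## 5 Discussion

Near its interpolation threshold, the unconstrained L₂E acts as least squares on a subset whose size is set by the criterion's normalizing constant. The fraction it trims no longer responds to the amount of contamination.

Our results concern global and nearly global minimizers. Block coordinate descent may stop at a better behaved local solution, and we make no claim about its iterates. We also leave open the range $m=O(\sqrt n)$, the boundary case $\mu=\Delta$, and non-Gaussian designs. A natural next step is the cardinality-constrained L₂E, in which the choice of predictors joins the choice of observations.

## SUPPLEMENTARY MATERIAL

### S.1 Conventions and standard facts

Substituting $b=\Sigma^{1/2}(\beta-\beta_0)$, we take $\Sigma=I$ and $r=\varepsilon-Xb$. The positive constants $C$ and $\gamma$ may change from line to line. We write w.h.p. for "with probability tending to one."

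For $|J|=j=p+k>p\ge2$, let $\mathcal V_J$ be the column space of $X_J$. Let $d_J=\operatorname{dist}(\varepsilon_J,\mathcal V_J)$, and let $b_J$ be the least squares fit. In the polar decomposition $X_J=Q(X_J^\top X_J)^{1/2}$, the frame $Q$ is uniform and independent of $X_J^\top X_J$. We use the following facts.

- **(F1)** For fixed $u\ne0$, the ratio $\operatorname{dist}(u,\mathcal V_J)^2/\|u\|^2$ is $\mathrm{Beta}(k/2,p/2)$. Moreover, $\mathbb P\{\operatorname{dist}(u,\mathcal V_J)\le t\}\le\{ejt^2/(k\|u\|^2)\}^{k/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2).
- **(F2)** Given $Q$, the ratio $(\|\varepsilon_J\|^2-d_J^2)/\|b_J\|^2$ is $\chi^2_{k+1}$. Also, $\det(X_J^\top X_J)$ is distributed as a product of independent $\chi^2_{k+1},\dots,\chi^2_j$ variables (Muirhead, 1982, Section 3.2).
- **(F3)** The smallest singular value satisfies $\mathbb P\{\sigma_{\min}(X_J)\le t\}\le\{et\sqrt j/(k+1)\}^{k+1}$ (Halko et al., 2011, Proposition A.3).
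- **(F4)** Under (D1), for fixed $\eta>0$ and $j=cn+o(n)$, at most a fraction $e^{-\gamma n}$ of the $j$-subsets of $N$ fail to be $\eta$-balanced.

To obtain (F4), truncate $\varepsilon_i^2/\sigma^2$ at a constant level so that the discarded terms sum to at most $\eta cn/4$. Then apply the inequality of Hoeffding (1963) for sampling without replacement to the truncated terms and to the indicators of $A$.

In Sections S.3 to S.5, we rescale so that $\sigma=1$. Condition (1) gives

$$\lambda\asymp n/m\to\infty,\qquad \lambda=o(m),\qquad n^{1/4}\ll s\ll m.$$

For $|j-cn|\le s$, write $j=cn+xm/\lambda$. Then $|x|\le\sqrt\lambda$ and $k=m(1+x/\lambda)$. Stirling's formula gives $\log\binom{n_1}j=\lambda m+O(s)$. Hence the quantity in (2) satisfies, uniformly in $j$,

$$t_j=t_*\exp\Big\{\frac{x}{1+x/\lambda}+o(1)\Big\},\qquad t_*=\sqrt{m/e}\;e^{-\lambda}. \tag{3}$$

### S.2 Proofs of Propositions 1 and 3

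*Proof of Proposition 1.* If $\operatorname{rank}(X)>cn$, some $\beta$ has more than $cn$ zero residuals. This gives the first claim.

For the second, $G>0$ for any fixed $\beta$ and small $\tau$. Let $j=\lceil cn\rceil$. If $G\ge g>0$, then $\tau^\alpha\ge g/n$, and the $j$th largest weight exceeds $(cn-j+1)/n>0$. Thus some $J$ of size $j$ has $\tau\|r_J\|\le C_n$. The rank assumption gives $\|r_J\|\ge\gamma_n(1+\|\beta\|)$ for some $\gamma_n>0$. Hence $\beta$, $\tau$ and $1/\tau$ are bounded on $\{G\ge g\}$, and continuity gives compactness. ∎

*Proof of Proposition 3.* Let $\tau_1=\min\{\tau_{\max},1/(2\varepsilon_0)\}$. Then

$$G(\beta_0,\tau_1)\ge n\tau_1(e^{-1/8}/2-c)\ge0.08\,n\tau_1.$$

An optimizer therefore has $\hat\tau\ge0.08\tau_1$ and $\sum_iw_i\ge p+2\gamma_1n$. Here $2\gamma_1=\gamma_0$ in case (a), and $2\gamma_1=0.08\tau_1/\tau_{\max}$ in case (b). It follows that $J=\{i:w_i\ge\gamma_1\}$ has $|J|\ge p+\gamma_1n$ and $\|r_J\|\le C\sqrt n$.

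Apply (F1), (F3) and a union bound over at most $2^n$ sets. For small $\zeta=\zeta(\gamma_1)>0$, with probability at least $1-2e^{-n}$, all sets of at least this size have $d_J\ge\zeta\|\varepsilon_J\|$ and $\sigma_{\min}(X_J)\ge\zeta\sqrt n$. Since $d_J\le\|r_J\|$,

$$\zeta\sqrt n\,\|\hat b\|\le\|r_J\|+\|\varepsilon_J\|\le(1+1/\zeta)\,C\sqrt n. \qquad ∎$$

### S.3 No subset fits too well

To handle soft weights, we allow a few residuals to be ignored. Put $\Lambda=\exp(\lambda^{1/4})$ and

$$d_J^*=\min\{\operatorname{dist}(\varepsilon_J-a,\mathcal V_J):\ \|a\|_0\le s,\ \|a\|\le\Lambda t_j\}\le d_J .$$

Call $J$ *$\eta$-typical* if it is $\eta$-balanced and

$$\Big|\frac{k\|b_J\|^2}{\|\varepsilon_J\|^2-d_J^2}-1\Big|\le\eta,\qquad \sigma_{\min}(X_J)\ge\frac{m}{10\sqrt n}. \tag{4}$$

**Lemma 1.** *Let $N$ be dominant and $\eta\in(0,1)$. There is $\zeta>0$ such that w.h.p. every $J\in\mathcal J$ has $d_J^*\ge(1-\eta)t_j$, and every $J\in\mathcal J$ with $d_J^*\le(1+\zeta)t_j$ is $\eta$-typical.*

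*Proof.* The admissible vectors $a$ have a $(t_j/\Lambda)$-net of size at most $\binom ns(3\Lambda^2)^s=e^{o(m)}$. By (3) and (D2), $\Lambda t_j=o(\|\varepsilon_J\|)$ uniformly. Applying (F1) at each net point gives, for fixed $u>0$,

$$\mathbb P(d_J^*\le ut_j)\le e^{o(m)}u^mW(J).$$

Taking $u=1-\eta$ and summing with (D3) proves the first claim.

The variable $d_J^*$ depends only on $Q$. Given $Q$, (F2) and (F3) show that (4) fails with probability at most $e^{-\gamma m}$. By (D3), the expected number of atypical sets with $d_J^*\le(1+\zeta)t_j$ is therefore at most $(1+\zeta)^me^{-\gamma m+o(m)}$. Here $\gamma$ does not depend on $\zeta$, so this tends to zero for small $\zeta$. ∎

### S.4 Some subset attains the bound

**Lemma 2.** *Assume (D1), and let $j=j_n$ satisfy $|j-cn|\le s$. For each $\eta\in(0,1)$, w.h.p. some $I\subseteq N$ of size $j$ has $d_I\le e^{2\eta}t_j$.*

*Proof.* We construct a mean-one martingale whose final value is tiny if no such set exists. We then show that its final value is not tiny. Set

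$$L=\log\binom{n_1}{j},\quad \theta=\frac{e^\eta t_j}{\sqrt k}=e^{\eta-1/2-L/k},\quad R^2=\frac pk,\quad s'=\lceil m\lambda^{-1/4}\rceil .$$

Then $L/k\sim\lambda$, $R^2\asymp\lambda$ and $s\ll s'\ll m$. By (D1), only $o(n/R^2)=o(m)$ indices in $N$ have $|\varepsilon_i|>R$. Label the other indices of $N$ as $1,\dots,n'$. The numbers $a_i=\varepsilon_i^2/R^2$, $i\le n'$, satisfy $a_i\le1$ and $\sum_ia_i=O(m)$.

**Step 1: A distribution on subsets.** Let $n_0=n'-4s'$. Fix a constant $z\ge1$ with $j\le z(n_0-j)/2$ for large $n$. Draw $I_0\subseteq\{1,\dots,n_0\}$ with probability proportional to $z^{|I_0|}1\{|I_0|\le j\}$. Then add each of the last $4s'$ indices in turn with probability $1/2$, as long as the size is below $j$. Let $\nu$ be the law of the resulting set $I$.

Deleting an element of $I_0$ divides its weight by $z$. Hence, for every $i$,

$$\nu\big(i\in I\mid I\cap\{1,\dots,i-1\}\big)\le\frac z{1+z}. \tag{5}$$

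Since $n_1-n_0=o(m)$, we also have

$$\nu(I)\le\binom{n_0}j^{-1}=e^{-L+o(m)}. \tag{6}$$

The probabilities of the sizes $j,j-1,\dots$ of $I_0$ decrease by a factor of at least two at each step. Thus

$$\nu(|I|<j)\le2^{-s'}+\mathbb P\{\mathrm{Bin}(4s',1/2)<s'\}\le2e^{-s'/2}.$$

By (F4), we can choose $\eta_n\to0$ so slowly that at most a fraction $e^{-m}$ of the $j$-subsets of $N$ are not $\eta_n$-balanced. Call $I$ *regular* if it has size $j$ and is $\eta_n$-balanced. With (6), we obtain

$$\nu(I\text{ is not regular})\le3e^{-s'/2}. \tag{7}$$

**Step 2: The martingale.** Let $g_\rho$ be the $N(0,\rho^2)$ density, and put $\rho(b)^2=\|b\|^2+\theta^2$. Write $\langle\cdot\rangle$ for the average over $b$ uniform on the shell $R\le\|b\|\le(1+1/n)R$, or over two independent such vectors $b,b'$. Define

$$F_i(b)=\frac{g_\theta(\varepsilon_i-x_i^\top b)}{g_{\rho(b)}(\varepsilon_i)},\qquad \Pi_i(I,b)=\prod_{l\in I,\ l\le i}F_l(b),\qquad Y_i(I)=\langle\Pi_i(I,b)\rangle .$$

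Since $\mathbb EF_i(b)=1$, each $Y_i(I)$ is a positive mean-one martingale for the filtration $\mathcal F_i$ generated by the rows $x_1,\dots,x_i$. Let $T_I$ be the first time that it exceeds $K=e^{L-\eta k/2}$. Then

$$Z_i=\sum_I\nu(I)\,Y_{i\wedge T_I}(I)$$

is also a positive mean-one martingale. The variable $Y_{i\wedge T_I}(I)$ depends on $I$ only through $I\cap\{1,\dots,i\}$, and it is unchanged at the next step if $i+1\notin I$. By (5),

$$Z_{i+1}\ge Z_i/(1+z). \tag{8}$$

**Step 3: A single regular set.** Let $I$ be regular. Write $Y=Y_{n'}(I)$, $D=\det(X_I^\top X_I)^{-1/2}$ and $\bar D=D/\mathbb ED$. The variable $\bar D$ is independent of $d_I$. By (F2) and Jensen's inequality,

$$\mathbb ED=2^{-p/2}\frac{\Gamma(k/2)}{\Gamma(j/2)},\qquad \mathbb E\bar D^2\le\prod_{i=k+1}^j\frac i{i-2}\le n^2 .$$

Stirling's formula for the beta function gives

$$\mathrm B(k/2,p/2)=\Gamma(k/2)(p/2)^{-k/2}e^{o(m)}=\{k/(ep)\}^{k/2}e^{o(m)}. \tag{9}$$

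We have $n\theta^2=o(m)$ and $\|\varepsilon_I\|^2/R^2=k+o(m)$. Hence, on the shell,

$$\prod_{i\in I}g_{\rho(b)}(\varepsilon_i)^{-1}\le(2\pi R^2)^{j/2}e^{k/2+o(m)}.$$

The shell has at least $p/n$ times the volume of the ball of radius $R$. Extending the Gaussian integral over $b$ to all of $\mathbb R^p$ and using (9) gives

$$\begin{aligned}Y&\le e^{k/2+o(m)}\,\frac{\Gamma(p/2+1)}{\pi^{p/2}R^p}\,\frac{(2\pi R^2)^{j/2}}{(2\pi\theta^2)^{k/2}}\,D\,e^{-d_I^2/(2\theta^2)}\\&=e^{o(m)}\,\bar D\,\theta^{-k}e^{-d_I^2/(2\theta^2)}.\end{aligned} \tag{10}$$

By (F1) and (9), the density of $d_I^2$ at $u$ is at most $e^{o(m)}u^{k/2-1}/\{2^{k/2}\Gamma(k/2)\}$. Multiplying this bound by $\theta^{-k}e^{-u/(2\theta^2)}$ gives $e^{o(m)}$ times the density of $\theta^2\chi_k^2$. Therefore the event

$$E_I=\big\{|d_I^2/(k\theta^2)-1|\le\eta/4,\ \ \bar D\le e^{\eta k/8}\big\}$$

satisfies

$$\mathbb E[Y;E_I^c]\le e^{o(m)}\big\{\mathbb P(|\chi_k^2/k-1|>\eta/4)+n^2e^{-\eta k/8}\big\}\le e^{-\gamma m}.$$

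On $E_I$, we have $d_I\le e^{2\eta}t_j$, and (10) gives $Y\le Ke^{-\eta k/4+o(m)}$. The maximal inequality gives $\mathbb P(T_I\le n')\le1/K$. By optional stopping,

$$\begin{aligned}\mathbb E[Y_{n'\wedge T_I}(I);E_I^c]&\le\mathbb E[Y;T_I\le n']+\mathbb E[Y;E_I^c,\,T_I>n']\\&=\mathbb E[Y;E_I^c]+\mathbb E[Y;E_I,\,T_I\le n']\le e^{-\gamma m}.\end{aligned}$$

Let $\mathcal B$ be the event that no set as in the lemma exists. Then $\mathcal B\subseteq E_I^c$ for every regular $I$, so (7) yields

$$\mathbb E[Z_{n'};\mathcal B]\le4e^{-s'/2}. \tag{11}$$

**Step 4: Pairs of sets.** The expectation $\mathbb EF_i(b)F_i(b')$ is a bivariate normal density at $(\varepsilon_i,\varepsilon_i)$ divided by the product of its marginals. The correlation is $\varrho=b^\top b'/\{\rho(b)\rho(b')\}$. With $u=\varepsilon_i/\rho(b)$ and $u'=\varepsilon_i/\rho(b')$, the expectation equals

$$\frac1{\sqrt{1-\varrho^2}}\exp\Big\{\frac{2\varrho uu'-\varrho^2(u^2+u'^2)}{2(1-\varrho^2)}\Big\}\le\frac1{\sqrt{1-\varrho^2}}\exp\Big\{\frac{\varrho uu'}{1+\varrho}\Big\}.$$

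Put $q=|b^\top b'|/(\|b\|\|b'\|)$, $\Psi=2R/\theta$ and $\psi(q)=\min\{(1-q^2)^{-1/2},\Psi\}\ge1$. We have $|\varrho|\le q$, $1-\varrho^2\ge\Psi^{-2}$ and $0\le uu'\le a_i$. Hence, for all $i$,

$$\mathbb EF_i(b)F_i(b')\le\psi(q)e^{qa_i},\qquad \mathbb E\,\Pi_i(I,b)\Pi_i(I',b')\le\psi(q)^{|I\cap I'|}e^{Cmq}. \tag{12}$$

Here $\log\Psi=L/k+O(\log\lambda)=o(m)$. Under $\langle\cdot\rangle$, the density of $q$ on $[0,1]$ is at most $\sqrt p\,(1-q^2)^{(p-3)/2}$.

Write $\ell=j-|I\cap I'|$. The sets $I$ and $I'$ differ in at most $2\ell$ elements. By (6), for each $I$ and $1\le\ell_0\le n/2$,

$$\nu\{I':\ell\le\ell_0\}\le\{en/(2\ell_0)\}^{2\ell_0}e^{-L+o(m)}. \tag{13}$$

Since $L\asymp n$, we can fix $\kappa\in(0,1/2)$ with $2\kappa n\log\{e/(2\kappa)\}\le L/2$ for large $n$. For $0\le i\le n'$, define

$$s_i=s\exp\Big\{\frac{400(1+z)\,i}{\kappa n}\Big\},\qquad q_i^2=\frac{20s_i}{\kappa n}.$$

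Uniformly in $i$, we have $s_i\asymp s$ and $q_i\asymp\lambda^{-3/4}\gg m/n$.

The conditional variance $V_i=\operatorname{Var}(Z_{i+1}\mid\mathcal F_i)$ equals

$$\sum\nu(I)\nu(I')\big\langle\Pi_i(I,b)\Pi_i(I',b')\{\mathbb EF_{i+1}(b)F_{i+1}(b')-1\}\big\rangle,$$

where the sum is over pairs with $i+1\in I\cap I'$ and $T_I,T_{I'}>i$. We split it into four parts. In the second and third, we bound the integrand by the nonnegative variable $\mathbb E[\Pi_{i+1}(I,b)\Pi_{i+1}(I',b')\mid\mathcal F_i]$ and drop the restriction on the stopping times.

*(i) Pairs with $\ell\le s$.* Since $Y_i(I')\le K$, (12) and (13) bound this part by

$$Z_i\,e\Psi K\,e^{-L+o(m)}=Z_ie^{-\eta k/2+o(m)}.$$

*(ii) Pairs with $s<\ell\le\kappa n$.* By (12), (13) and the density bound for $q$, the expected contribution of one value of $\ell$ has logarithm at most

$$2\ell\log\{en/(2\ell)\}-L+(k+3-\ell)_+\log\Psi+O(m).$$

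For $\ell\le k+3$, this is at most $-(s-3)L/k+O(m\log\lambda)$, and $sL/k\sim m\sqrt\lambda$. For larger $\ell$, it is at most $-L/2+O(m)$. The total expectation is therefore at most $e^{-m}$.

*(iii) Pairs with $\ell>\kappa n$ and $q>q_i$.* Here $p-3-|I\cap I'|\ge\kappa n/2$. The expectation is at most

$$\sqrt p\int_{q_i}^1e^{-\kappa nq^2/4+Cmq}\,dq\le\sqrt p\,e^{-\kappa nq_i^2/5}=\sqrt p\,e^{-4s_i}.$$

*(iv) Pairs with $\ell>\kappa n$ and $q\le q_i$.* By (12), this part is at most $Z_i^2(2q_i^2+2q_ia_{i+1})$.

By Markov's inequality and a union bound, w.h.p. parts (ii) and (iii) sum to at most $e^{-3s_i}$ for every $i$. On this event,

$$Z_i\ge e^{-s_i}\quad\Longrightarrow\quad V_i/Z_i^2\le2q_i^2+2q_ia_{i+1}+2e^{-s}. \tag{14}$$

**Step 5: The martingale stays large.** The identity $1/u=1-(u-1)+(u-1)^2/u$ and (8) give

$$\mathbb E[Z_i/Z_{i+1}\mid\mathcal F_i]\le1+(1+z)V_i/Z_i^2.$$

Thus $Z_i^{-1}\exp\{-(1+z)\sum_{l<i}V_l/Z_l^2\}$ is a positive supermartingale starting at one. With probability at least $1-e^{-s/2}$, it never exceeds $e^{s/2}$.

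We work on this event and the one in (14), and show by induction that $Z_i\ge e^{-s_i}$. The claim holds at $i=0$. If it holds for all $l<i$, then

$$-\log Z_i\le\frac s2+(1+z)\sum_{l<i}\big(2q_l^2+2q_la_{l+1}+2e^{-s}\big)\le\frac s2+\frac{s_i}{10}+o(s)\le s_i .$$

The middle inequality uses $\sum_{l<i}s_l\le\kappa ns_i/\{400(1+z)\}$ and $\sum_lq_la_{l+1}=O(m\lambda^{-3/4})=o(s)$.

Hence $Z_{n'}\ge e^{-Cs}$ w.h.p. By (11), $\mathbb P(\mathcal B)\le o(1)+4e^{Cs-s'/2}\to0$. ∎

### S.5 Proof of Proposition 2

By (D2), $\varepsilon_J\ne0$ whenever $|J|=\lceil cn\rceil$. The rank condition in Proposition 1 thus holds almost surely, and a maximizer exists. Define

$$\tau_*=\frac{\sqrt{m/\lambda}}{t_*}=\frac{e^{\lambda+1/2}}{\sqrt\lambda},\qquad G_*=\frac{\tau_*^\alpha m}\lambda,\qquad \Phi(x,v)=v^\alpha\Big(x-\frac{v^2e^{2x}}2\Big).$$

For fixed $v>0$, $\Phi$ is uniquely maximized at $x=-\log v$, where it equals $e^{-\alpha x}(x-1/2)$. Its unique global maximizer is therefore $x_0=1/2+1/\alpha$, $v_0=e^{-x_0}$, with value $\Phi_0=v_0^\alpha/\alpha$.

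**Step 1: A lower bound on the maximum.** Take $j=\lceil cn+x_0m/\lambda\rceil$. By Lemma 2 and (3), some $I$ of size $j$ has $d_I\le(1+o_P(1))t_*e^{x_0}$. Evaluating $G$ at $b_I$ and $v_0\tau_*$, and using $e^{-u}\ge1-u$, gives

$$G(\hat\beta,\hat\tau)/G_*\ge\Phi_0-o_P(1). \tag{15}$$

We now work on the event that this ratio is at least $\Phi_0/2$ and that $d_J^*\ge t_{|J|}/2$ for all $J\in\mathcal J$. By Lemma 1, this event holds w.h.p.

**Step 2: The weights select a subset.** Let $v=\hat\tau/\tau_*$. Since $G\le\hat\tau^\alpha n$, we have $v\ge\lambda^{-C}$. Let $r$ be the fitted residual vector, put $u_i=\hat\tau^2r_i^2/2$, and set $J=\{i:u_i\le\lambda\}$. Positivity of $G$ and the definition of $J$ give

$$|J|\ge cn-ne^{-\lambda},\qquad \|r_J\|\le\sqrt{2\lambda n}/\hat\tau\le\lambda^Ct_*. \tag{16}$$

Note that $ne^{-\lambda}=o(m/\lambda)$. Every $I\in\mathcal J$ contained in $J$ satisfies $t_{|I|}/2\le d_I\le\lambda^Ct_*$. By (3), such an $I$ has size at most $cn+C(m/\lambda)\log\lambda$, which is less than $cn+s-1$. Therefore $J\in\mathcal J$, and

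$$j=|J|=cn+xm/\lambda,\qquad -o(1)\le x\le C\log\lambda .$$

Positivity of $G$ also gives

$$0<\sum_iw_i-cn\le j-cn+ne^{-\lambda}-\sum_{i\in J}(1-e^{-u_i}). \tag{17}$$

It follows that $J'=\{i\in J:u_i>\lambda^{-1/4}\}$ has size $O(m\lambda^{-3/4}\log\lambda)$, which is at most $s$. By (16), the vector $r_{J'}$ padded with zeros is admissible in the definition of $d_J^*$. Hence $\|r_{J\setminus J'}\|\ge d_J^*$.

On $J\setminus J'$, we have $1-e^{-u_i}\ge(1-\lambda^{-1/4})u_i$. Substituting into (17) yields

$$\frac{G(\hat\beta,\hat\tau)}{G_*}\le v^\alpha\Big\{x+o(1)-\frac{1-o(1)}2\,v^2\Big(\frac{d_J^*}{t_*}\Big)^2\Big\}. \tag{18}$$

**Step 3: The precision.** By (3) and $d_J^*\ge t_j/2$, inequality (18) implies

$$\Phi_0/2\le v^\alpha(x+1-v^2e^x/10).$$

This confines $(x,v)$ to a fixed compact subset of $\mathbb R\times(0,\infty)$. On that set, $t_j/t_*=e^x+o(1)$. Combining (15) and (18) gives

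$$\Phi_0-o_P(1)\le\frac{G(\hat\beta,\hat\tau)}{G_*}\le\Phi(x,v)+o(1)-\frac{v^{2+\alpha}e^{2x}}2\Big\{(1-o(1))\Big(\frac{d_J^*}{t_j}\Big)^2-1\Big\}.$$

Lemma 1 gives $d_J^*/t_j\ge1-o_P(1)$, while $\Phi\le\Phi_0$. Therefore, in probability,

$$G(\hat\beta,\hat\tau)/G_*\to\Phi_0,\qquad (x,v)\to(x_0,v_0),\qquad d_J^*/t_j\to1 .$$

The first two limits prove the formulas for $\max G$ and $\hat\tau$.

**Step 4: The coefficients and the retained set.** By the third limit and Lemma 1, $J$ is w.h.p. $\eta$-typical for every fixed $\eta$. Since $d_J\le\|r_J\|=o(\sqrt n)$, balance and (4) give $\|b_J\|^2\sim j/k\sim p/m$. Also, by (4) and (16), w.h.p.

$$\|\hat b-b_J\|\le\frac{\|r_J\|}{\sigma_{\min}(X_J)}\le\lambda^Ce^{-\lambda}\to0 .$$

Finally, $J\setminus J'\subseteq\hat J\subseteq J$ and $|J'|=o(m)$. The claims about $\hat J$ follow from the size and balance of $J$. ∎

### S.6 Proofs of Propositions 4 to 6

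*Proof of Proposition 4.* Choose $u>0$ with $\mathbb P(|\varepsilon_1|\le u)<c$. By the strong law, almost surely $\sigma\to\sigma_0$, (D1) holds, and eventually $\|\varepsilon_J\|\ge\gamma\sqrt n$ for all $J\in\mathcal J$. This gives (D2) and $W(J)\le\binom nj^{-1}e^{O(m)}$.

By (F4), the sets that are not $\eta$-balanced contribute at most $e^{O(m)-\gamma n}$. The others contribute at most $(1-\eta)^{-m/2}e^{o(m)}$. Since $\eta$ is arbitrary, (D3) holds, and Proposition 2 applies. ∎

*Proof of Proposition 5.* Almost surely, $\|\varepsilon\|^2/n\sim1+\delta M^2$ and the mean square of the clean errors tends to one. Also, eventually $\|\xi\|\le2\sqrt n$, $\sum_i\xi_i^4\le4n$, and at most $n/10$ errors lie in $[-0.1,0.1]$. The fourth moment bound gives (D1) for both pools below. The last bound gives $\|\varepsilon_J\|\ge\sqrt n/20$ for every $J\in\mathcal J$.

Call $J$ *heavy* if $|J\cap A|\ge n/\lambda^2$, and *light* otherwise. A heavy set satisfies

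$$\|\varepsilon_J\|\ge\sqrt n\,\max\{1/20,\ M/\lambda-2\}\ge\gamma M\sqrt n/\lambda. \tag{19}$$

Since $n\lambda^{-2}\log\lambda=o(m)$, the number of light sets of size $j$ is at most

$$\binom{n-|A|}{j}e^{o(m)}=\binom nj e^{-\Delta n+o(n)}. \tag{20}$$

(a) Let $N$ be the whole sample. Then $\sigma\asymp M=\exp\{(\mu/H(c)+o(1))\lambda\}$, and (D2) follows from $\mu<H(c)$.

By (20), the light sets contribute at most $e^{(\mu-\Delta)n+o(n)}$ to $\sum W(J)$. By (19), each heavy set has

$$W(J)\le\binom nj^{-1}(C\lambda)^k=\binom nj^{-1}e^{o(n)}.$$

By (F4), the heavy sets that are not $\eta$-balanced contribute at most $e^{-\gamma n}$. The $\eta$-balanced sets contribute at most $(1-\eta)^{-m/2}e^{o(m)}$. This proves (D3).

(b) Let $N$ be the complement of $A$. Then $\sigma\to1$, and (D2) holds. By (19), the heavy sets of size $j$ contribute at most $e^{\Delta n+o(n)}(C\lambda/M)^k\le e^{-\gamma n}$. We divide the light sets into three groups.

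- If $\|\varepsilon_J\|^2<(1-\eta)j\sigma^2$, then $J\cap N$ is not $(\eta/2)$-balanced. There are $e^{o(m)}$ choices for $J\cap A$, so by (F4) these sets contribute at most $e^{O(m)-\gamma n}$.
- By (20), the sets with $\|\varepsilon_J\|^2>(1+\eta)j\sigma^2$ contribute at most $(1+\eta)^{-m/2}e^{o(m)}$.
- The remaining sets are $\eta$-balanced and contribute at most $(1-\eta)^{-m/2}e^{o(m)}$.

This proves (D3). In both cases, Proposition 2 gives the result. ∎

*Proof of Proposition 6.* By Proposition 2, $-\min h$ is w.h.p. of order $e^\lambda\lambda^{-5/2}/\sigma$, and the unpenalized minimizer satisfies $\phi(\hat\beta)=o_P(|\min h|)$. Hence $\inf(h+\phi)\le(1-o_P(1))\min h$, which is w.h.p. negative. Since $\phi\ge0$, the compactness in Proposition 1 shows that this infimum is attained. Every minimizer has $G\ge(1-o_P(1))\max G$, so Proposition 2 applies. ∎
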